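# Generalization of Stable Learners for Set-Input Objectives Is Governed by Online Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria such as multicalibration choose a witness after inspecting the whole evaluation batch. Recent bounds for these *set-input objectives* depend on the information that the predictions reveal about the training sample, which is typically maximal for a deterministic learner. We replace this requirement by stability. Suppose that replacing one training example moves a test prediction by $\gamma$ in root mean square, and moves the prediction at that example by $\beta$ on average. For smooth scores, we bound the generalization gap by $O(\beta+(\gamma+n^{-1/2})\sqrt{1+I})$, where $I$ is the conditional mutual information of the *witness alone*. For a witness class $\Pi$, the stability term is thus multiplied by $\sqrt{\log|\Pi|}$. Union bounds give $\sqrt{|\Pi|}$, or $\log|\Pi|$ under uniform stability.

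The proof writes a leave-one-out sum exactly as an average of martingales, and a converse construction shows that this reduction is sharp for every class of groups. Up to universal constants, the worst-case ratio of the multicalibration gap to $\beta+\gamma+n^{-1/2}$ equals the normalized sequential Rademacher complexity of the class. For binary groups this is the square root of the Littlestone dimension, even though the data are i.i.d.

## 1 Introduction

A trained model is often judged by its worst behavior over a family of tests. Multicalibration searches over subgroups and functions of the predicted score [1], CVaR searches over tail thresholds, and distributionally robust optimization (DRO) searches over reweightings [2]. Each value depends on the data twice, first through the predictor and then through the selected test. A generalization theory for these criteria must explain how the two sources of adaptivity interact.

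Futami and Fujisawa [3] formalized such criteria as set-input optimization-valued objectives. They bounded the validation–training gap by the functional conditional mutual information (fCMI) of the predictor, with no complexity term for the tests. Two difficulties remain. The fCMI equals its maximum $n\log2$ whenever the predictions identify the training sample, so their logistic-regression experiment adds noise to the fitted parameters. Their single-index refinement can depend on the whole prediction table, and its estimate for a large model is far above the observed gap.

For ordinary losses, algorithmic stability avoids both difficulties. It covers deterministic regularized learners [4], stochastic gradient descent [5], and bagging [6], and it can be measured by retraining. However, the standard stability bounds concern one loss at a time, and a union bound over the tests is expensive. This leaves a basic question: *how many tests can be run on the training data of a stable learner, and which complexity of the test class decides this?*

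We show that under mean-square stability, which gives no exponential tail for any single test, all leave-one-out gaps become sub-Gaussian after normalization by one common random variable (Theorem 1). The resulting bound charges the predictor for its stability and the witness for its information. The main tool is an exact identity: a leave-one-out sum is the conditional expectation of a martingale that reads the examples in random order, and stability controls the variance of this martingale (Theorem 2).

We then prove that the martingale is intrinsic to the problem. A stable learner on i.i.d. data can simulate any online adversary. For multicalibration, the right complexity of the groups is therefore their sequential Rademacher complexity (Theorem 3). At stability level $\eta$, binary group classes have one of three worst-case rates: $\eta$, $\eta\sqrt{\log(1/\eta)}$, or no convergence (Corollary 2). Finally, stability and complexity multiply even for uniformly stable learners (Theorem 4).

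## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\mathcal D$ be a distribution on $\mathcal Z$. The prediction space $\mathcal V$ is a convex subset of the unit ball of a separable Hilbert space, such as $[0,1]$ or a probability simplex. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. All suprema are assumed measurable.

### 2.1 Set-input objectives and the fCMI bound

We use the supersample construction [7, 8]. The array $\widetilde Z\in\mathcal Z^{n\times2}$ has i.i.d. entries $\widetilde Z_{i,b}=(\widetilde X_{i,b},\widetilde Y_{i,b})$. An independent uniform selector vector $U\in\{0,1\}^n$ defines
$$Z_i=\widetilde Z_{i,U_i},\qquad Z_i'=\widetilde Z_{i,1-U_i},\qquad \varepsilon_i=2U_i-1.$$
The training sample is $S=(Z_i)_i$ and the validation sample is $S'=(Z_i')_i$. With an independent seed $R$, the learner outputs $W=A(S,R)$ and a predictor $f_W:\mathcal X\to\mathcal V$.

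For a score $\rho:\mathcal V\times\mathcal Z\to\mathbb R$ and a sample $s$, put
$$\widehat\mu(\rho;s)=\frac1n\sum_{i=1}^n\rho(f_W(x_i),z_i),\qquad \Delta(\rho)=\widehat\mu(\rho;S')-\widehat\mu(\rho;S).$$
A set-input objective has the form $\Phi_n(f_W;s)=\operatorname{Opt}_{\pi\in\Pi}\psi_\pi(\widehat\mu(\rho_\pi;s))$, where $\operatorname{Opt}\in\{\sup,\inf\}$. Its population value $\Phi(f_W;\mathcal D)$ uses expectations in place of averages. Its validation–training gap is $\Delta_\Phi=\Phi_n(f_W;S')-\Phi_n(f_W;S)$.

Our main example is multicalibration (MC). Here $\mathcal V=[0,1]$ and $\mathcal Y=\{0,1\}$. Given a class $\mathcal C$ of $[0,1]$-valued groups and a class $\mathcal H$ of score tests,
$$\Phi_{\mathrm{MC},n}(f;s)=\sup_{c\in\mathcal C,\,h\in\mathcal H}\Big|\frac1n\sum_{i=1}^nc(x_i)\,h(f(x_i))\,(y_i-f(x_i))\Big|.$$
For this objective, [3] proves $|\mathbb E\Delta_{\mathrm{MC}}|\le\sqrt{8I(f_W(\widetilde X);U\mid\widetilde Z)/n}$.

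We will bound the uniform gap $\mathrm{UG}(\Pi)=\mathbb E\sup_{\pi}|\Delta(\rho_\pi)|$. If every $\psi_\pi$ is 1-Lipschitz, then
$$\mathbb E|\Delta_\Phi|\le\mathrm{UG}(\Pi),\qquad \mathbb E|\Phi(f_W;\mathcal D)-\Phi_n(f_W;S)|\le\mathrm{UG}(\Pi).\tag{1}$$
The second inequality uses Jensen's inequality and the independence of $S'$ from $(S,R)$.

### 2.2 Stability

Let $W^{(j)}$ be the output after replacing $Z_j$ by $Z_j'$, with the same seed. For a fresh input $X$, define
$$\gamma^2=\frac1n\sum_{j=1}^n\mathbb E\|f_W(X)-f_{W^{(j)}}(X)\|^2,\qquad \beta=\frac1n\sum_{j=1}^n\mathbb E\|f_W(X_j)-f_{W^{(j)}}(X_j)\|.$$
We call $\gamma$ the *mean-square stability* and $\beta$ the *self-influence*, and write $\bar\gamma=\gamma+n^{-1/2}$. Both $\gamma^2$ and $\beta$ have bounded unbiased estimates, obtained by flipping one random selector and retraining.

A learner is *uniformly $\gamma_u$-stable* if no replacement changes any prediction by more than $\gamma_u$. In that case $\beta,\gamma\le\gamma_u$.

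**Why a union bound does not suffice.** Mean-square stability gives second-moment bounds for one leave-one-out gap [9, 10]. Summing these over $\Pi$ costs a factor $\sqrt{|\Pi|}$. Under uniform stability, the optimal deviation bound at confidence $1-\delta$ is $\gamma_u\log(1/\delta)+\sqrt{\log(1/\delta)/n}$ [13, 14]. A union bound then costs $\gamma_u\log|\Pi|$. Because this tail is sharp, an improvement must use the fact that all witnesses examine the *same predictor*.

## 3 Main Results

Section 3.1 gives the general bound, and Section 3.2 gives the representation behind it. Section 3.3 identifies the complexity of a group class, and Section 3.4 treats uniform stability. All proofs are in the appendix.

### 3.1 Information-theoretic bound for the witness

A score $\rho$ is *Lipschitz* if $|\rho|\le1$ and every $\rho(\cdot,z)$ is 1-Lipschitz. It is *smooth* if, in addition, $\rho(\cdot,z)$ has a 1-Lipschitz gradient of norm at most one. Other constants are handled by rescaling. No regularity in $z$ or $\pi$ is required.

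Define the leave-one-out gap
$$G(\rho)=\frac1n\sum_{i=1}^n\big\{\rho(f_W(X_i'),Z_i')-\rho(f_{W^{(i)}}(X_i),Z_i)\big\}.$$

**Theorem 1 (Stability–information bound).** *Set $\sigma=\bar\gamma$ if all scores $\rho_\pi$ are smooth, and $\sigma=n^{-1/2}+\gamma\sqrt{\log(en)}$ if they are only Lipschitz. There is a nonnegative function $V$ of $(\widetilde Z,U,R)$, not depending on $\pi$, such that $\mathbb EV\lesssim\sigma^2$ and*
$$\mathbb E\Big[\exp\Big\{\lambda G(\rho_\pi)-\frac{\lambda^2}{2}V\Big\}\,\Big|\,\widetilde Z,R\Big]\le1\qquad(\pi\in\Pi,\ \lambda\in\mathbb R).\tag{2}$$
*Consequently, every data-dependent witness $\widehat\pi$ satisfies*
$$\mathbb E|\Delta(\rho_{\widehat\pi})|\lesssim\beta+\sigma\sqrt{1+I(\widehat\pi;U\mid\widetilde Z,R)}.\tag{3}$$
*In particular, $\mathrm{UG}(\Pi)\lesssim\beta+\sigma\sqrt{\log(2|\Pi|)}$.*

**Interpretation.** The predictor in (3) may reveal its entire training sample. Only the information in the witness is charged. The witness can be a worst-case subgroup, a tail threshold, or a recalibration map fitted on the training data. Self-influence enters additively, through one row at a time. Interactions between rows act as if the sample size were reduced to $\min\{n,\gamma^{-2}\}$. Table 1 compares the result with the union bounds above.

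**Table 1.** Bounds on $\mathrm{UG}(\Pi)$ for smooth scores, with $d=\log(2|\Pi|)$.

| Assumption | Existing tail and union bound | Theorem 1 | Sharpness |
|---|---|---|---|
| Mean-square stability | $\beta+\bar\gamma\,e^{d/2}$ | $\beta+\bar\gamma\sqrt d$ | Up to constants (Corollary 2) |
| Uniform stability | $\gamma_ud+\sqrt{d/n}$ | $\gamma_u\sqrt d+\sqrt{d/n}$ | Up to $\log n$ (Theorem 4) |

At $\gamma_u=n^{-1/2}$, the union bound is vacuous once $d\ge\sqrt n$. Theorem 1 gives $\sqrt{d/n}$, the rate for a predictor that never saw the data.

Discretizing the witnesses gives bounds for the three objectives studied in [3].

**Corollary 1 (MC, CVaR, and Cressie–Read DRO).** *Let $\sigma=n^{-1/2}+\gamma\sqrt{\log(en)}$. Let the loss $\ell\in[0,1]$ be 1-Lipschitz in the prediction. Up to universal constants, both expectations on the left of (1) are at most:*

- *$\beta+\sigma\sqrt{\log(2|\mathcal C|)}+\sigma^{2/3}$, for MC with all 1-Lipschitz tests $h:[0,1]\to[-1,1]$;*
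- *$(1-\alpha)^{-1}\{\beta+\bar\gamma\log(en)\}$, for CVaR at level $\alpha$;*
- *$C_{p,\epsilon}\{\beta+\bar\gamma\log(en)\}^{1-1/p}$, for Cressie–Read DRO of order $p>1$ and radius $\epsilon>0$.*

### 3.2 Martingale representation

Given $(\widetilde Z,R)$, the quantity $nG(\rho)$ has the form $\sum_i\varepsilon_ig_i(U)$, where $g_i$ ignores $U_i$ but may depend on all other selectors. In general no ordering makes this sum a martingale. We construct an unbiased estimate of $g_i(U)$ that uses only the selectors preceding $i$ in a random order.

Take uniform clocks $\tau_1,\dots,\tau_n\in[0,1]$ and a copy $U^*$ of $U$, independent of each other and of everything else. For $B\subseteq[0,1]$, obtain $U^B$ from $U$ by replacing $U_j$ with $U_j^*$ whenever $\tau_j\in B$. For a Hilbert-valued function $g$ on $\{0,1\}^n$, define
$$\mathsf D_tg=\begin{cases}g(U^{[0,t]})-g(U^{[0,2t]})-g(U^{[0,t]\cup(2t,3t]})+g(U^{[0,3t]}),&0<t\le\frac13,\\ g(U^{[0,t]}),&\frac13<t\le\frac23,\\ -g(U^{[0,t]}),&\frac23<t\le1.\end{cases}$$
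Let $\kappa=\log(4/3)$, and let $U^{\oplus j}$ be $U$ with coordinate $j$ flipped. Set
$$H_ig=\frac{\mathsf D_{\tau_i}g}{\kappa\tau_i},\qquad \mathcal E(g)=\sum_{j=1}^n\mathbb E\|g(U)-g(U^{\oplus j})\|^2.$$

**Theorem 2 (Martingale representation).** *If $g$ does not depend on coordinate $i$, then:*

1. *$H_ig$ is a function of $\tau$, $U^*$, and $(U_j:\tau_j>\tau_i)$;*
2. *$\mathbb E\|H_ig\|^2\le25\{\mathbb E\|g(U)\|^2+\mathcal E(g)\}$;*
3. *$\mathbb E[H_ig\mid U]=g(U)$.*

*Hence, if each $g_i$ ignores coordinate $i$,*
$$\sum_{i=1}^n\varepsilon_ig_i(U)=\mathbb E\Big[\sum_{i=1}^n\varepsilon_iH_ig_i\,\Big|\,U\Big].\tag{4}$$
*Given $(\tau,U^*)$, the inner sum is a martingale when its terms are added in decreasing order of the clocks.*

The map $H_i$ is linear and is the same for all witnesses. Jensen's inequality therefore transfers convex martingale inequalities, including those for suprema, to leave-one-out sums. Using a second difference in $\mathsf D_t$ keeps the variance free of logarithmic factors.

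### 3.3 The complexity of a group class

A *tree* $\mathbf x$ of depth $T$ assigns an input $\mathbf x(s)$ to each sign string $s$ of length less than $T$. With independent uniform signs $s_1,s_2,\dots$, define the normalized sequential Rademacher complexity [15]
$$\mathfrak M(\mathcal C)=\sup_{T\ge1}\ \sup_{\mathbf x}\ \frac1{\sqrt T}\,\mathbb E\sup_{c\in\mathcal C}\Big|\sum_{t=1}^Ts_t\,c(\mathbf x(s_{<t}))\Big|.$$

Let $\mathcal H_2$ consist of the tests $h$ with $|h|\le1$, $|h'|\le1$, and $h'$ 1-Lipschitz. In Sections 3.3 and 3.4, $\mathcal H$ is any subset of $\mathcal H_2$ containing $h_0(v)=v-\frac12$. Inputs may carry one additional real feature that the groups ignore. Define the worst-case gap at stability level $\eta$ by
$$\mathsf G(\mathcal C,\eta)=\sup\big\{|\mathbb E\Delta_{\mathrm{MC}}|:\ \beta+\bar\gamma\le\eta\big\},$$
where the supremum ranges over all sample sizes, distributions, and learners.

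**Theorem 3 (Characterization).** *For every class $\mathcal C$ of $[0,1]$-valued groups and every learner,*
$$\mathrm{UG}(\mathcal C\times\mathcal H)\lesssim\mathfrak M(\mathcal C)\,(\beta+\bar\gamma).\tag{5}$$
*Conversely, $\liminf_{\eta\to0}\mathsf G(\mathcal C,\eta)/\eta\ge\mathfrak M(\mathcal C)/64$. Therefore*
$$\sup_{\eta>0}\frac{\mathsf G(\mathcal C,\eta)}{\eta}\asymp\mathfrak M(\mathcal C),$$
*including when the right side is infinite.*

Taking the supremum over the infinite class $\mathcal H_2$ costs only a constant. Theorem 3 and the next corollary also hold when $\mathsf G$ is defined using either expectation on the left of (1).

**Corollary 2 (Binary groups).** *Let $\mathcal C$ be a class of at least two binary functions, with VC dimension $d_V$ and Littlestone dimension $d_L$. Then $\sup_\eta\mathsf G(\mathcal C,\eta)/\eta\asymp\sqrt{d_L}$. For $0<\eta\le e^{-9}$,*
$$\eta\sqrt{\min\{d_L,\log(1/\eta)\}}+\min\{1,\eta\sqrt{d_V}\}\ \lesssim\ \mathsf G(\mathcal C,\eta)\ \lesssim\ \eta\sqrt{\min\{d_L,\ d_V\log(1/\eta)\}}.$$
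*As $\eta\to0$, exactly one of the following holds:*

1. *$d_L<\infty$, and $\mathsf G\asymp\eta\sqrt{d_L}$;*
2. *$d_V<\infty=d_L$, and $\mathsf G$ has order $\eta\sqrt{\log(1/\eta)}$;*
3. *$d_V=\infty$, and $\mathsf G\asymp1$.*

*For the orthants $\{x:x\le\theta\}$ in $\mathbb R^m$, one has $\mathsf G\asymp\eta\sqrt{m\log(1/\eta)}$ whenever $\eta\le e^{-18}/m$.*

For a fixed predictor, finite VC dimension suffices for the parametric rate. For stable learners it does not, even when the groups are thresholds on one feature.

### 3.4 Uniformly stable learners

Consider logistic regression with features of norm at most one and penalty $\lambda\|w\|^2/2$. The standard strong-convexity argument [4] gives $\gamma_u\le1/(2\lambda n)$. For $\lambda\ge n^{-1/2}$, (1) and (5) bound its population–training MC gap by $O(\sqrt{\log(2|\mathcal C|)/n})$. This holds in every dimension and requires no added noise.

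The population bound of [3] is a *sum* of a learner term and a group-complexity term. One might expect uniform stability to give a similar sum, $\gamma_u+\sqrt{\log|\mathcal C|/n}$. The next theorem shows that the product in Theorem 1 is necessary.

**Theorem 4 (Stability and complexity multiply).** *There is a universal $C_0$ with the following property. Suppose that $n\ge2$, $\gamma_u\ge C_0n^{-1/2}\log n$, and $C_0\log^2n\le d\le\gamma_u^{-2}$. There exist a distribution, a binary class with $\log|\mathcal C|\le d$, and a deterministic uniformly $\gamma_u$-stable learner such that*
$$|\mathbb E\Delta_{\mathrm{MC}}|\gtrsim\frac{\gamma_u\sqrt d}{\log n}.$$
*The same lower bound holds for the population–training gap.*

For $\gamma_u=n^{-1/4}$ and $d=\sqrt n$, the gap is $\Omega(1/\log n)$, while the additive expression is $O(n^{-1/4})$.

## 4 Related Work

The objectives and the question come from Futami and Fujisawa [3], who build on CMI and fCMI [7, 8]. Their bound and ours are complementary: theirs allows arbitrary witness complexity, and ours allows arbitrary predictor information. The third case of Corollary 2 shows that stability cannot allow both. Harutyunyan et al. [16] used parity constructions to show that sample-wise information does not control squared gaps. The depth-one case of our tree construction is also a parity example.

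Second-moment analysis of leave-one-out estimates goes back to Rogers and Wagner [9], and mean-square stability to Kale et al. [10]. Feldman and Vondrák [11] and Bousquet et al. [12] obtained nearly optimal tails under uniform stability by multiscale decompositions. Nguyen-Cung and Nguyen removed the remaining logarithm [13] and studied concentration in Hilbert space [17]. Dewasurendra [14] proved that the scalar tail is sharp. The closest formulation to ours is the hypothesis set stability of Foster et al. [18], which treats a supremum over a stable data-dependent class. Their Rademacher bound contains a term of order $\sqrt n\,\gamma_u$, which does not vanish at $\gamma_u=n^{-1/2}$.

Several ideas in our proofs have earlier sources. Resampling at many scales follows [11, 12], and Theorem 2(3) is a Frullani-type identity. Gundy and Varopoulos [19] represented Riesz transforms as conditional expectations of martingale transforms. Simulating martingales by oscillations of rapidly increasing frequency is a classical transference idea; see Bourgain [20]. The martingale inequality behind (2) is standard in self-normalization [21].

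Sequential Rademacher complexity was developed for online learning and uniform martingale laws [15]. Its sharp relation to the Littlestone dimension is due to Alon et al. [22]. Minimax results for multicalibration [23] concern the best possible learner, whereas we study whether the training value of a given learner can be trusted.

## 5 Conclusion and Limitations

The leave-one-out errors of a stable learner are averages of martingales, and stable learners can simulate online adversaries. These facts give a bound that combines predictor stability with witness information. They also determine the multicalibration constant of every group class.

Our bounds are in expectation. We do not know whether the factor $\sqrt{\log n}$ is necessary for Lipschitz scores, and discontinuous score tests such as hard bins are not covered. We make no optimality claim for Corollary 1. The lower bounds concern the magnitude of the gap; in our examples the training value exceeds the validation value. The Littlestone lower bound uses mean-square stable learners and an input feature that the groups ignore. A class-by-class characterization under uniform stability remains open.

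## A Proofs for Section 3.2: martingale representation

**Proof of Theorem 2.** Every vector appearing in $\mathsf D_{\tau_i}g$ has all coordinates with $\tau_j\le\tau_i$ replaced. This proves (1).

Since $g$ ignores coordinate $i$, the process $(\mathsf D_tg)_t$ does not involve $\tau_i$. Hence
$$\mathbb E\|H_ig\|^2=\kappa^{-2}\int_0^1\mathbb E\|\mathsf D_tg\|^2\,\frac{dt}{t^2}.$$
Each $U^B$ is uniform, so the range $t>1/3$ contributes $2\,\mathbb E\|g(U)\|^2$ to the integral.

Fix $t\le1/3$ and put
$$J_1=\{j\ne i:t<\tau_j\le2t\},\qquad J_2=\{j\ne i:2t<\tau_j\le3t\}.$$
Let $\xi_k$ equal $U\oplus U^*$ on $J_k$ and zero elsewhere, where $\oplus$ is addition modulo two. Put $U^\circ=U^{[0,t]}$. Given the clocks, $U^\circ$ is uniform, $\xi_k$ is uniform on the coordinates in $J_k$, and these three vectors are independent. Apart from coordinate $i$, the four arguments in $\mathsf D_tg$ are
$$U^\circ,\qquad U^\circ\oplus\xi_1,\qquad U^\circ\oplus\xi_2,\qquad U^\circ\oplus\xi_1\oplus\xi_2.\tag{6}$$

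Expand $g=\sum_J\widehat g(J)\chi_J$, where $\chi_J(u)=(-1)^{\sum_{j\in J}u_j}$. Then $\mathcal E(g)=4\sum_J|J|\,\|\widehat g(J)\|^2$. Given the clocks,
$$\mathbb E(1-\chi_J(\xi_k))^2=2\cdot\mathbf 1\{J\cap J_k\ne\emptyset\}.\tag{7}$$
Parseval's identity in $U^\circ$, followed by a union bound over pairs in $J$, gives
$$\mathbb E\|\mathsf D_tg\|^2=4\sum_J\|\widehat g(J)\|^2\Pr(J\cap J_1\ne\emptyset,\ J\cap J_2\ne\emptyset)\le4\sum_J\|\widehat g(J)\|^2\min\{1,|J|t\}^2.$$
Because $\int_0^\infty\min\{1,kt\}^2t^{-2}dt=2k$, the range $t\le1/3$ contributes at most $2\mathcal E(g)$. Since $2\kappa^{-2}<25$, part (2) follows. In particular, $H_ig$ is integrable.

For part (3), fix $U$. The mean of $g(U^B)$ depends only on the length $|B|$ and is a polynomial in it. Denote it by $a(|B|)$, so that $a(0)=g(U)$. Then
$$\kappa\,\mathbb E[H_ig\mid U]=\int_0^{1/3}\frac{a(t)-2a(2t)+a(3t)}t\,dt+\int_{1/3}^{2/3}\frac{a(t)}t\,dt-\int_{2/3}^1\frac{a(t)}t\,dt.$$
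Put $b(s)=\int_0^s(a(t)-a(0))\,dt/t$. The three terms, with their signs, equal
$$b(\tfrac13)-2b(\tfrac23)+b(1),\qquad b(\tfrac23)-b(\tfrac13)+a(0)\log2,\qquad b(\tfrac23)-b(1)-a(0)\log\tfrac32.$$
Their sum is $\kappa a(0)$. This proves part (3), and hence Eq. (4). The martingale property follows from part (1). ∎

## B Proofs for Section 3.1: stability–information bound

### B.1 The held-out prediction table

Fix $(\widetilde Z,R)$. For $u\in\{0,1\}^n$, let $F_{i,b}(u)$ be the prediction at $\widetilde X_{i,b}$ after training with selector $1-b$ in row $i$ and selectors $u_j$ in the other rows. This function ignores $u_i$, and
$$F_{i,1-U_i}(U)=f_W(X_i'),\qquad F_{i,U_i}(U)=f_{W^{(i)}}(X_i).$$
Consequently,
$$nG(\rho)=\sum_i\varepsilon_ig_i^\rho(U),\qquad g_i^\rho=\rho(F_{i,0},\widetilde Z_{i,0})-\rho(F_{i,1},\widetilde Z_{i,1}).\tag{8}$$

The training sample defining $F_{i,b}(U)$ is i.i.d. and independent of $\widetilde X_{i,b}$. Flipping $U_j$, for $j\ne i$, replaces its $j$th example by an independent copy. Averaging over $(\widetilde Z,R)$ therefore gives
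$$\mathbb E\,\mathcal E(F_{i,b})\le n\gamma^2.\tag{9}$$
Finally, every Lipschitz score satisfies
$$|\Delta(\rho)-G(\rho)|\le\frac1n\sum_i\|f_W(X_i)-f_{W^{(i)}}(X_i)\|.\tag{10}$$
The right side does not depend on $\rho$ and has mean $\beta$.

### B.2 A common envelope

**Lemma 1.** *Let $F:\{0,1\}^n\to\mathcal V$ ignore coordinate $i$. For each of the two score classes there is a process $(\omega_t)_{0<t\le1}$, not involving $\tau_i$, such that $|\mathsf D_t\rho(F,z)|\le\omega_t$ for every $z$ and every score $\rho$ in the class. Moreover,*
$$\int_0^1\mathbb E\omega_t^2\,\frac{dt}{t^2}\lesssim\begin{cases}1+\mathcal E(F)&\text{for smooth scores},\\ 1+\mathcal E(F)\log(en)&\text{for Lipschitz scores}.\end{cases}$$

**Proof.** Set $\omega_t=1$ for $t>1/3$. For $t\le1/3$, let $v_0,v_1,v_2,v_3$ be the values of $F$ at the four points in (6). We suppress $z$.

*Smooth scores.* Put $p=v_1-v_0$, $q=v_2-v_0$, and $r=v_0-v_1-v_2+v_3$. Integrating along the segments $[v_0,v_1]$ and $[v_2,v_3]$ gives
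$$\mathsf D_t\rho(F)=\int_0^1\Big\{\big\langle\nabla\rho(v_2+s(p+r)),\,p+r\big\rangle-\big\langle\nabla\rho(v_0+sp),\,p\big\rangle\Big\}\,ds.$$
The two gradient arguments differ by $q+sr$, and $\|p\|\le2$. Thus
$$|\mathsf D_t\rho(F)|\le3\|r\|+\|p\|\|q\|.$$

We bound the product by a second difference of $F\otimes F$, in Hilbert–Schmidt norm. With $\bar v=v_1+v_2-v_0=v_3-r$,
$$\mathsf D_t(F\otimes F)=(p\otimes q+q\otimes p)+(v_3\otimes v_3-\bar v\otimes\bar v).$$
The first bracket has squared norm $2\|p\|^2\|q\|^2+2\langle p,q\rangle^2$. The second has norm at most $(\|v_3\|+\|\bar v\|)\|r\|\le4\|r\|$. Hence $\|p\|\|q\|\le\|\mathsf D_t(F\otimes F)\|+4\|r\|$, and we may take
$$\omega_t=7\|\mathsf D_tF\|+\|\mathsf D_t(F\otimes F)\|.$$
Appendix A shows that $\int_0^{1/3}\mathbb E\|\mathsf D_tg\|^2t^{-2}dt\le2\mathcal E(g)$. Since $\mathcal E(F\otimes F)\le4\mathcal E(F)$, the claim follows.

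*Lipschitz scores.* The second difference vanishes when $J_2=\emptyset$, so take
$$\omega_t=\mathbf 1\{J_2\ne\emptyset\}\big(\|v_0-v_1\|+\|v_2-v_3\|\big).$$
By Parseval's identity and (7),
$$\mathbb E\omega_t^2\le8\sum_J\|\widehat F(J)\|^2\Pr(J\cap J_1\ne\emptyset,\ J_2\ne\emptyset)\le2\mathcal E(F)\,t\min\{1,nt\}.$$
Finally, $\int_0^1\min\{1,nt\}\,dt/t=\log(en)$. ∎

### B.3 Proof of Theorem 1

Fix $(\widetilde Z,R)$, and let $\omega^{i,b}$ be the envelope for $F_{i,b}$. Define
$$w_i=\frac{\omega^{i,0}_{\tau_i}+\omega^{i,1}_{\tau_i}}{\kappa\tau_i},\qquad V=\frac1{n^2}\sum_i\mathbb E[w_i^2\mid\widetilde Z,R,U].$$
Then $|H_ig_i^\rho|\le w_i$ for all scores in the class. Lemma 1 and (9) give $\mathbb EV\lesssim\sigma^2$.

Condition also on $(\tau,U^*)$, and reveal the selectors in decreasing clock order. Each $H_ig_i^\rho$ is known before $\varepsilon_i$ is revealed. Repeated use of $\cosh x\le e^{x^2/2}$ gives
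$$\mathbb E_U\exp\Big\{\frac\lambda n\sum_i\varepsilon_iH_ig_i^\rho-\frac{\lambda^2}{2n^2}\sum_i(H_ig_i^\rho)^2\Big\}\le1.$$
This remains true with $w_i^2$ in place of $(H_ig_i^\rho)^2$. Average over $(\tau,U^*)$ and move that average inside the exponential by Jensen's inequality. By (4) and (8), the result is (2).

Since $e^{|x|}\le e^x+e^{-x}$, (2) also holds with $|G(\rho_\pi)|$ in the exponent and $2$ on the right. Given $(\widehat\pi,\widetilde Z,R)$, apply the Donsker–Varadhan inequality to the conditional law of $U$ relative to the uniform law. The average divergence is $I=I(\widehat\pi;U\mid\widetilde Z,R)$. Thus, for $\lambda>0$,
$$\lambda\,\mathbb E|G(\rho_{\widehat\pi})|\le\frac{\lambda^2}2\,\mathbb EV+I+\log2.$$
Optimizing $\lambda$ and using (10) proves (3). For finite $\Pi$, take $\widehat\pi$ to maximize $|\Delta(\rho_\pi)|$ and use $I\le\log|\Pi|$. ∎

### B.4 Proof of Corollary 1

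For MC, the scores are Lipschitz after division by two. For $0<r\le1$, the bounded 1-Lipschitz tests have a sup-norm $r$-net of log-cardinality $O(1/r)$. Theorem 1 gives
$$\mathrm{UG}\lesssim\beta+r+\sigma\sqrt{\log(2|\mathcal C|)+1/r}.$$
Take $r=\min\{1,\sigma^{2/3}\}$.

CVaR equals $\inf_{\theta\in[0,1]}\{\theta+(1-\alpha)^{-1}\mathbb E(\ell-\theta)_+\}$. Apply Theorem 1 to the scores $(\ell-\theta)_+$ on a grid of mesh $1/n$. Their uniform gap is $O(\beta+\bar\gamma\log(en))$, and the aggregation maps are $(1-\alpha)^{-1}$-Lipschitz.

For DRO, put $p^*=p/(p-1)$ and $k=\{1+p(p-1)\epsilon\}^{1/p}>1$. The dual formula of [2], valid for empirical and population laws, is
$$\inf_{\theta\in\mathbb R}\big\{\theta+k\,(\mathbb E(\ell-\theta)_+^{p^*})^{1/p^*}\big\}.$$
The expression equals one at $\theta=1$ and exceeds one outside $[-1/(k-1),1]$. On this interval, the scores are bounded and Lipschitz in both the prediction and $\theta$, with constants depending only on $(p,\epsilon)$. Use the same grid argument, followed by $|a^{1/p^*}-b^{1/p^*}|\le|a-b|^{1/p^*}$ and Jensen's inequality. ∎

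## C Proofs for Section 3.3: characterization

### C.1 Upper bound

**Lemma 2 (Predictable weights).** *Fix inputs $x_1,\dots,x_n$. Let $s_i$ be independent uniform signs, and let $a_i=a_i(s_{<i})$ take values in a Hilbert space. Then*
$$\mathbb E\sup_{c\in\mathcal C}\Big\|\sum_is_ia_ic(x_i)\Big\|\le4\,\mathfrak M(\mathcal C)\Big(\mathbb E\sum_i\|a_i\|^2\Big)^{1/2}.$$

**Proof.** First suppose that the weights are real. They take finitely many values, so by continuity and homogeneity we may assume that they are nonzero integers.

Run a simple random walk in $n$ phases. In phase $i$, present $x_i$ at every step until the displacement within the phase reaches $\pm a_i$. Write that displacement as $s_ia_i$. The resulting $s_i$ are independent uniform signs, and the total duration $N$ satisfies $\mathbb EN=\mathbb E\sum_ia_i^2$. After time $N$, continue with any fixed input.

Let $Y_t(c)$ be the sum of the first $t$ steps, each multiplied by $c$ at the presented input. Then $Y_N(c)=\sum_is_ia_ic(x_i)$. Split time into blocks of length $L=\lceil\mathbb EN\rceil$. Conditional on the first $kL$ steps, the inputs in the next block form a tree, and $\sup_c|Y_{kL+t}(c)-Y_{kL}(c)|$ is a submartingale in $t$. By optional stopping, on $\{N>kL\}$ the part of this block up to time $N$ has conditional expected supremum at most $\mathfrak M\sqrt L$. Therefore
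$$\mathbb E\sup_c|Y_N(c)|\le\mathfrak M\sqrt L\sum_{k\ge0}\Pr(N>kL)\le2\mathfrak M\sqrt L\le3\mathfrak M\sqrt{\mathbb EN}.$$

For vector weights, let $\mathbf g$ be a standard Gaussian vector in their finite-dimensional span. Use $\|y\|=\sqrt{\pi/2}\,\mathbb E|\langle\mathbf g,y\rangle|$ and apply the scalar case to $\langle\mathbf g,a_i\rangle$. Jensen's inequality and $3\sqrt{\pi/2}<4$ finish the proof. ∎

**Proof of (5).** Taylor's formula writes each $h\in\mathcal H_2$ as $h(v)=\langle\theta_h,k(v)\rangle$ in $\mathbb R^2\times L_2[0,1]$, where
$$\theta_h=(h(0),h'(0),h''),\qquad k(v)=(1,v,(v-\cdot)_+).$$
We have $\|\theta_h\|\le\sqrt3$. The map $v\mapsto k(v)(y-v)$ is 4-Lipschitz and has norm at most $\sqrt3$.

Put $g_{i,b}=k(F_{i,b})(\widetilde Y_{i,b}-F_{i,b})$. By (8),
$$n\sup_{c,h}|G(\rho_{c,h})|\le\sqrt3\sum_{b=0}^1\sup_c\Big\|\sum_i\varepsilon_i\,c(\widetilde X_{i,b})\,g_{i,b}(U)\Big\|.$$
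Fix $(\widetilde Z,R)$. By (4) and Jensen's inequality, replacing $g_{i,b}(U)$ with $H_ig_{i,b}$ can only increase the expected supremum. Given $(\tau,U^*)$, Lemma 2 applies in decreasing clock order. Together with Theorem 2(2), this gives
$$n\,\mathbb E_U\sup_{c,h}|G(\rho_{c,h})|\lesssim\mathfrak M(\mathcal C)\sum_{b=0}^1\Big(n+\sum_i\mathcal E(F_{i,b})\Big)^{1/2}.\tag{11}$$
Averaging and using (9) yields $\mathbb E\sup|G|\lesssim\mathfrak M(\mathcal C)\bar\gamma$. As in (10), passing from $G$ to $\Delta$ costs at most $2\beta\sup_{c,x}c(x)$. Trees of depth one show that $\sup_{c,x}c(x)\le\mathfrak M(\mathcal C)$. ∎

### C.2 A stable learner that simulates an online adversary

We treat several trees at once, which also covers the VC and orthant bounds.

**Proposition 1.** *Let $\mathbf x^1,\dots,\mathbf x^m$ be trees of depth $T$. For independent uniform signs, suppose that*
$$\mathfrak R=\mathbb E\sup_{c\in\mathcal C}\Big|\sum_{r=1}^m\sum_{t=1}^Ts_{r,t}\,c(\mathbf x^r(s_{r,<t}))\Big|>0.$$
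*Put $N=m(2^T-1)$ and $L=\lceil1+4mT/\mathfrak R\rceil$. Then*
$$\mathsf G(\mathcal C,\eta)\ge\frac{\eta\,\mathfrak R}{64\sqrt{mT}}\qquad\text{for }0<\eta\le\frac{\mathfrak R\sqrt{mT}}{8N^2L^{2T}}.$$

**Proof.** Since $\mathfrak R\le mT$, we have $L\ge5$. Set $M_t=L^{T-t+1}$ and $a=\eta N/(4\sqrt{mT})$. The restriction on $\eta$ gives
$$a^2M_1^2\le\frac{a\mathfrak R}{32N},\qquad aM_1\le\frac1{32}.\tag{12}$$

**Distribution.** Draw independently a uniform node $\nu$ among the $N$ nodes, a uniform sign $q$, a uniform tag $\xi\in[0,1]$, and a fair label $Y$. The input consists of the point $\mathbf x(\nu)$ attached to the node and an additional feature encoding $(\nu,q,\xi)$. Put $\zeta=q(2Y-1)$.

**Learner.** For a sample $D$ of any size, let $K_\nu$ count the examples at node $\nu$ with $\zeta=1$. Let $\Lambda_M(k)=\operatorname{dist}(k,2M\mathbb Z)$, a triangular wave with values in $[0,M]$.

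In each tree, follow a path $\nu^1,\dots,\nu^T$ from the root. At depth $t$, set
$$k_t=K_{\nu^t},\qquad s_t=\Lambda_{M_t}(k_t-1)-\Lambda_{M_t}(k_t)\in\{\pm1\},\qquad d_t=\operatorname{dist}(k_t,M_t\mathbb Z).$$
If $t<T$, move to the child indexed by $s_t$. Define
$$b_D(\nu^t)=\min\{\Lambda_{M_t}(k_t),d_1,\dots,d_{t-1}\},$$
and set $b_D=0$ off the paths. The terms $d_l$ switch off the lower levels before a path changes direction.

The learner outputs
$$f_W(\mathbf x(\nu),\nu,q,\xi)=\tfrac12+a\,q\,b_{S\setminus\xi}(\nu),$$
where $S\setminus\xi$ omits any example with tag $\xi$. By (12), predictions lie in $[0,1]$. Almost surely, a fresh input uses $b_S$, while training input $i$ uses $b_{S_{-i}}$, where $S_{-i}$ omits example $i$.

**Limit of the counters.** Keep all parameters fixed and let $n\to\infty$. Then $K_\nu/n\to1/(2N)$ in $L_1$. The vector of counters modulo $2M_1$ is a lazy irreducible random walk on a finite abelian group, so it converges to the uniform law. Each $2M_t$ divides $2M_1$, and each step of a path reads a new counter. In the limit, all signs $s_t$ are therefore independent and uniform, and each $k_t$ is uniform modulo $M_t$.

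**Stability.** Deleting an example affects $b_S$ only if it lowers some on-path counter $k_t$ by one. This changes $b_S(\nu^t)$ by at most one and leaves earlier nodes unchanged. There are two cases for later nodes.

- If $s_t$ is unchanged, the path is unchanged. The value at $\nu^l$, for $l>t$, changes by at most one, and only if $d_t\le M_l$.
- If $s_t$ changes, then $k_t\equiv1\pmod{M_t}$, so $d_t$ goes from one to zero. Later nodes of the old path change from a value at most one to zero. Later nodes of the new path remain at zero.

In both cases the sum of squared changes is at most $1+\sum_{l>t}\mathbf 1\{d_t\le M_l\}$. Let $\delta_n^2=\mathbb E(b_S(\nu)-b_{S_{-1}}(\nu))^2$ for a fresh uniform $\nu$. By exchangeability,
$$\delta_n^2\le\mathbb E\sum_{\text{trees}}\sum_{t=1}^T\frac{k_t}{nN}\Big(1+\sum_{l>t}\mathbf 1\{d_t\le M_l\}\Big).$$
The limiting probability of $d_t\le M_l$ is at most $3M_l/M_t$, and these probabilities sum over $l>t$ to at most $3/(L-1)\le1$. Hence $\limsup\delta_n^2\le mT/N^2$.

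A replacement is a deletion followed by an insertion, so $\gamma\le2a\delta_n$. For self-influence, $f_W(X_i)$ uses $S_{-i}$, whereas $f_{W^{(i)}}(X_i)$ uses $S_{-i}$ together with $Z_i'$. Both samples are independent of $X_i$, so $\beta\le a\delta_n$. Thus, for all large $n$,
$$\beta+\bar\gamma\le4a\sqrt{mT}/N=\eta.$$

**Population and validation values.** Fix $S$ and $\nu$, and put $w=ab_S(\nu)$. Averaging over $q$ and $Y$ gives, for every $h\in\mathcal H$,
$$\big|\mathbb E[h(f_W(X))(Y-f_W(X))\mid S,\nu]\big|=\tfrac w2\big|h(\tfrac12+w)-h(\tfrac12-w)\big|\le w^2.\tag{13}$$
The population value is therefore at most $a^2M_1^2$. On fresh examples, every score is a function of $(\nu,q,Y)$ bounded by one. This triple has a fixed finite range, so the expected validation value is at most $a^2M_1^2+o(1)$.

**Training value.** For the test $h_0$,
$$h_0(f_W(X_i))(Y_i-f_W(X_i))=\tfrac a2\,\zeta_i\,b_{S_{-i}}(\nu_i)-a^2b_{S_{-i}}(\nu_i)^2.$$
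Let $e(\nu)$ be the change in $b_S(\nu)$ when $K_\nu$ is lowered by one. Then
$$\zeta_ib_{S_{-i}}(\nu_i)=\zeta_ib_S(\nu_i)+e(\nu_i)\mathbf 1\{\zeta_i=1\}.$$
After weighting by any $c$ and averaging, the first term has magnitude at most $M_1\sum_\nu|n^{-1}\sum_{i:\nu_i=\nu}\zeta_i|$. This tends to zero in $L_1$.

Off the paths, $e=0$. On a path, $e(\nu^t)\in\{0,s_t\}$, and $e(\nu^t)=s_t$ unless $d_l<M_t$ for some $l<t$. The limiting probability of this exception is at most $\sum_{l<t}2M_t/M_l\le2/(L-1)$. Using $K_\nu/n\to1/(2N)$, we obtain
$$\liminf_n\mathbb E\,\Phi_{\mathrm{MC},n}(f_W;S)\ge\frac a{4N}\Big(\mathfrak R-\frac{2mT}{L-1}\Big)-a^2M_1^2\ge\frac{a\mathfrak R}{8N}-a^2M_1^2.$$
By (12), the expected training value asymptotically exceeds both the validation and population values by at least
$$\frac{a\mathfrak R}{16N}=\frac{\eta\,\mathfrak R}{64\sqrt{mT}}.\qquad∎$$

Taking $m=1$ and the supremum over trees proves the converse in Theorem 3.

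### C.3 Proof of Corollary 2

We use two published results for binary classes.

- For every tree of depth $T$, $\mathbb E\sup_c\sum_ts_tc(\mathbf x(s_{<t}))\lesssim\sqrt{d_LT}$ [22].
- For every probability measure $P$ and $0<\eta\le1$, there is an $L_1(P)$ $\eta$-net of log-cardinality $O(d_V\log(e/\eta))$ [24].

Apply the first result to a tree and its mirror image, centering at one fixed member of $\mathcal C$. This bounds the supremum with absolute values by $O(\sqrt{d_LT})+\sqrt T$. Hence $\mathfrak M(\mathcal C)\lesssim\sqrt{d_L}$, and (5) gives $\mathsf G\lesssim\eta\sqrt{d_L}$.

For the VC bound, condition on $\widetilde Z$ and choose an $\eta$-net $\mathcal C_0$ for the empirical law of the $2n$ inputs. Replacing a group by its net point changes $\Delta(\rho_{c,h})$ by at most $2\eta$. Azuma's inequality gives
$$\mathfrak M(\mathcal C_0)\le\sqrt{2\log(2|\mathcal C_0|)}.\tag{14}$$
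Since (11) is conditional on $\widetilde Z$, it applies to $\mathcal C_0$. Together with (9) and (10), this proves $\mathsf G\lesssim\eta\sqrt{d_V\log(1/\eta)}$.

For the lower bounds, call $m$ trees *jointly shattered* if, for every choice of signs, some $c$ satisfies $c(\mathbf x^r(s_{r,<t}))=\mathbf 1\{s_{r,t}=1\}$ for all $r,t$. Then $\mathfrak R\ge mT/2$ and $L\le9$. Since $16\cdot324^T\le e^{9T}$, Proposition 1 yields
$$\mathsf G(\mathcal C,\eta)\ge\frac{\eta\sqrt{mT}}{128}\qquad\text{for }\eta\le e^{-9T}/\sqrt m.\tag{15}$$

By definition, $d_L$ is the supremum of the depths of shattered trees. Taking $m=1$ in (15) gives $\sup_\eta\mathsf G/\eta\gtrsim\sqrt{d_L}$. The choice $T=\min\{d_L,\lfloor\frac19\log(1/\eta)\rfloor\}$ gives the first term of the lower bound.

A shattered set of $m$ points gives $m$ jointly shattered trees of depth one. Apply (15) at level $\min\{\eta,e^{-9}/\sqrt m\}$ and use the monotonicity of $\mathsf G$ in $\eta$. Taking the supremum over $m\le d_V$ gives the second term. The three cases follow, since $\mathsf G\le1$.

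Orthants in $\mathbb R^m$ have VC dimension $m$. Placing a binary-search tree on each positive coordinate axis gives $m$ jointly shattered trees of any depth. Take $T=\lfloor\frac19\log(1/(\eta\sqrt m))\rfloor$. For $\eta\le e^{-18}/m$, this satisfies $T\gtrsim\log(1/\eta)$. ∎

## D Proofs for Section 3.4: uniform stability

**Proof of Theorem 4.** Put
$$m=\Big\lfloor\frac d{3\log n}\Big\rfloor,\qquad r=\sqrt{8m\log n},\qquad a=\frac{\gamma_u}9\sqrt{\frac m{\log n}}.$$
For sufficiently large $C_0$, the assumptions give $n\ge10$, $r<m$, $4m\le n$, and $a\le1/32$.

**Construction.** Draw $x\in\{\pm1\}^m$, a sign $q$, and a label $Y$ independently and uniformly. The input is $(x,q)$, and $\zeta=q(2Y-1)$. Define
$$f_W(x,q)=\tfrac12+aq\sin\phi(x),\qquad \phi(x)=\frac\pi{2m}\sum_{j=1}^n\zeta_j\langle x,x_j\rangle\,\mathbf 1\{|\langle x,x_j\rangle|\le r\}.$$
Replacing any example changes any prediction by at most $a\pi r/m\le\gamma_u$.

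Let $\mathcal C$ consist of the groups
$$c_k(x)=\mathbf 1\Big\{\cos\frac{\pi\langle x,k\rangle}{2m}>0\Big\},\qquad k\in(\mathbb Z/4m\mathbb Z)^m,$$
and their complements. Then $\log|\mathcal C|\le\log2+m\log n\le d$.

**Training value.** By Hoeffding's inequality, with probability at least $1-n^{-2}$ we have $|\langle x_i,x_j\rangle|\le r$ for all $i\ne j$. The diagonal term is always removed, since $m>r$. Put
$$k=\sum_j\zeta_jx_j,\qquad \theta_i=\frac{\pi\langle x_i,k\rangle}{2m},\qquad \phi_i=\theta_i-\zeta_i\frac\pi2.$$
On this event, $\phi(x_i)=\phi_i$ and $\zeta_i\sin\phi_i=-\cos\theta_i$. Therefore
$$h_0(f_W(X_i))(Y_i-f_W(X_i))=-\tfrac a2\cos\theta_i-a^2\sin^2\phi_i.$$
The group $c_k$ and its complement separate the positive and negative cosines. One of them has empirical error at least
$$\frac a{4n}\sum_i|\cos\theta_i|-a^2\ \ge\ \frac a{4n}\sum_i\sin^2\phi_i-a^2.$$

Unconditionally, $\phi_i$ is $\pi/(2m)$ times a sum of $m(n-1)$ independent uniform signs. Hence
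$$\mathbb E\sin^2\phi_i=\tfrac12\big\{1-\cos(\pi/m)^{m(n-1)}\big\}\ge\tfrac12(1-e^{-\pi^2/2})\ge0.49.$$
The exceptional event has probability at most $0.01$, so the expected training value is at least $0.12a-a^2$.

**Population and validation values.** The calculation in (13) bounds the population value by $a^2$. Given $W$, apply (1), (5), and (14) to the constant learner $f_W$ on the independent sample $S'$. The expected validation value exceeds the population value by at most $O(\sqrt{m\log n/n})$. Since
$$\frac a{\sqrt{m\log n/n}}=\frac{\gamma_u\sqrt n}{9\log n}\ge\frac{C_0}9,$$
this excess is at most $0.01a$ when $C_0$ is large enough.

Both gaps therefore have magnitude at least $0.11a-2a^2\ge a/25$. Finally, $a\asymp\gamma_u\sqrt d/\log n$. ∎
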